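# A SHORT PROOF OF THE CONVERGENCE RATE IN REGULARIZED STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Gordienko and Gryazin bounded the excess risk of Tikhonov-regularized empirical minimization by combining two outside theorems on the Kantorovich distance. We prove their bound from first principles, using one rounding map, one exchange of sample points, and the inequalities of Hölder and Markov. The argument yields the stated constants and gains a factor of $n$ in the remainder term. It also makes explicit a constant that the original statement leaves unspecified. An example shows that, when the moments are very small, this constant cannot be chosen freely.

*Keywords:* stochastic programming, Tikhonov's regularization, Kantorovich metric, convergence rate, exchangeable pairs

*Classification:* 90C15, 60E15

## 1. SETTING OF THE PROBLEM

We study empirical risk minimization in the framework of [10]. Let $W=(X,Y)$ have law $P$ on $\mathcal W=\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^k$ and $\mathcal Y\subset\mathbb R^m$ are Borel sets. Fix a loss $\mathcal L:\mathcal Y\times\mathcal Y\to[0,\infty)$ and a class $F$ of maps from $\mathcal X$ to $\mathcal Y$. Independent copies $W_i=(X_i,Y_i)$, $i\le n$, of $W$ are observed, and $P_n$ denotes their empirical distribution. The risk and the empirical risk are

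$$R(f):=E\mathcal L(Y,f(X)),\qquad R_n(f):=\frac1n\sum_{i=1}^n\mathcal L(Y_i,f(X_i)).$$

As in [10], the value $R^*:=\inf_F R$ is supposed to be attained at some $f_*\in F$.

Theorem 1 of [10] estimates $\mathbb P(R(f_n)-R^*>\varepsilon)$ for approximate minimizers $f_n$ of a penalized version of $R_n$. Most of the work in its proof is done by two quoted results. One is the Fournier–Guillin bound [9] on the mean Kantorovich distance between $P_n$ and $P$. Following [7], it is proved by constructing couplings and splitting the space into annuli, each with its own dyadic partitions. The other is a concentration inequality of Boissard and Le Gouic [3].

We replace each by a short direct computation, and no result from the references is assumed. The devices themselves are known.

- Summation over nested partitions goes back to Dudley [8]. We apply it to a single nonuniform grid, which makes the annuli unnecessary. Rounding after a change of variable is the companding of quantization theory [1]. Boedihardjo [2] has recently bounded empirical transport costs in terms of quantization errors.
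- The exchange argument is Chatterjee's; see [4, Theorem 1.5(iii)] and [5, Lemma 2.3]. Dedecker and Fan [6] obtained moment bounds of the same type for the Kantorovich distance by martingale methods.
- Comparing $f_n$ with $f_*$ on the event that the penalty dominates the sampling error is taken from [10].

## 2. ASSUMPTIONS AND AN EXAMPLE

Put $d=k+m$, and equip $\mathbb R^d$ with the norm $|(x,y)|=|x|_k+|y|_m$, the sum of the Euclidean norms. We write $\|f\|_L$ for the Lipschitz constant of $f$, $\|\cdot\|_\beta$ for the $L^\beta$ norm, $\mu\phi$ for $\int\phi\,d\mu$, and $x_+$ for $\max\{x,0\}$. The hypotheses are those of [10].

**Assumption 1.** For some $0<L<\infty$ and all arguments in $\mathcal Y$,
$$|\mathcal L(y,z)-\mathcal L(y',z')|\le L(|y-y'|_m+|z-z'|_m).$$

**Assumption 2.** Every $f\in F$ has $\|f\|_L<\infty$.

**Assumption 3.** $M_\beta:=E|X|_k^\beta+E|Y|_m^\beta$ is finite for some $\beta\ge3$.

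**Example 1.** Take $\mathcal X=\mathcal Y=\mathbb R$ and $\mathcal L(y,z)=|y-z|$, with $L=1$. Let $Y=0$, and let $X=\pm1/8$ with equal probabilities. Given $a\ge1$, let $F$ consist of

$$f_*(x)=15a\qquad\text{and}\qquad f_\circ(x)=16a(1+8x).$$

Then $R^*=R(f_*)=15a$ and $R(f_\circ)=16a$. With probability $2^{-n}$ all the $X_i$ equal $-1/8$. In that case $R_n(f_\circ)=0$, so the sample favours the steep function, although its risk is larger.

## 3. THE REGULARIZED PROBLEM

Steep functions are penalized by means of

$$V(f):=L\max\{1,\|f\|_L\},\qquad G_n(f):=R_n(f)+\alpha_nV(f).$$

Given $c>0$ and $\alpha\in(0,\frac12-\frac1\beta)$, the regularization parameters are

$$\alpha_n:=c\gamma_n+n^{-\alpha},\qquad 
\gamma_n:=\begin{cases}n^{-1/2}\log(1+n),&d=2,\\ n^{-1/d},&d\ge3.\end{cases}$$

Since $\log2>1/\sqrt3$, in every dimension

$$\gamma_n\ge n^{-1/d}/\sqrt3\ge(3n)^{-1/2}.\tag{1}$$

Let $f_n\in F$ satisfy

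$$G_n(f_n)\le\inf_{f\in F}G_n(f)+\alpha_nh_n,\tag{2}$$

where the $h_n\ge0$ are random variables with $h_*:=\sup_nEh_n<\infty$.

The sampling error is measured by the Kantorovich distance

$$\delta_n:=\sup\{|(P_n-P)\phi|:\ \phi:\mathcal W\to\mathbb R,\ \|\phi\|_L\le1\}.$$

By Assumptions 1 and 2, the function $(x,y)\mapsto\mathcal L(y,f(x))$ is $V(f)$-Lipschitz. Therefore

$$|R_n(f)-R(f)|\le\delta_nV(f),\qquad f\in F.\tag{3}$$

## 4. THE CONVERGENCE RATE

As in [10], set

$$q:=V(f_*),\qquad\lambda:=\frac\beta2-\alpha\beta-1>0,\qquad\bar c:=2^{5\beta/2-1}M_\beta .$$

**Proposition 1.** Let Assumption 3 hold, and put $K:=2d\,(E(1+|W|)^3)^{1/2}$ and $C:=2^{d/2+4}K$. Then for all $n\ge1$,

$$E\delta_n\le C\gamma_n,\tag{4}$$

$$E|\delta_n-E\delta_n|^\beta\le\bar c\Big(\frac{\beta}{4n}\Big)^{\beta/2}.\tag{5}$$

In [10] one takes $c>c_\beta$, where $c_\beta$ is an unspecified constant such that $E\delta_n\le c_\beta\gamma_n$ for all $n$. By (4), one such constant is

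$$c_\beta:=C+\sqrt{3\beta}.$$

**Theorem 1.** Let Assumptions 1–3 hold, and let $f_n$ satisfy (2).

(a) If $c\ge c_\beta$, then $R(f_n)\to R^*$ in probability, and for all $\varepsilon>0$ and $n\ge1$,

$$\mathbb P(R(f_n)-R^*>\varepsilon)\le\frac1\varepsilon\big[(ch_*+q(c+1))\gamma_n+(h_*+q)n^{-\alpha}\big]+\bar c\,n^{-\lambda}\big\{1+(\lambda\log n)^{\beta/2}\big\}.\tag{6}$$

(b) Let $c$ be any constant such that $E\delta_n\le c\gamma_n$ for all $n$. Then the same conclusions hold with $\max\{\bar c,e^{\beta/4}\}$ in place of $\bar c$.

**Remark 1.** Part (a) is Theorem 1 of [10] with $c_\beta$ made explicit. Part (b) covers every other choice of that constant. It leaves (6) unchanged whenever $M_\beta\ge3^{-\beta}$, because then $\bar c\ge(2^{13/6}/3)^\beta>e^{\beta/4}$. For arbitrary moments, (b) would be false without a change of $\bar c$; see Example 2.

**Remark 2.** The computation in [10, (30)] actually produces the coefficient $ch_*+2qc$ of $\gamma_n$, which exceeds the stated one when $c>1$. The proof below gives the stated coefficient by using the identity $ER_n(f_*)=R^*$.

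**Proof of Proposition 1.** *Inequality (4).* For real $x$, let $u=(1+|x|)^{-1/2}\in(0,1]$, so that $|x|=u^{-2}-1$. Round $u$ up to the nearest multiple $u_j$ of $2^{-j}$, and put

$$\pi_jx:=\operatorname{sign}(x)\,(u_j^{-2}-1),\qquad j\ge0.$$

By the mean value theorem, $|x-\pi_jx|\le2u^{-3}2^{-j}$. Apply $\pi_j$ to each coordinate of $w\in\mathbb R^d$. Then $\pi_0=0$, the map $\pi_j$ takes at most $2^{(j+1)d}$ values, $\pi_jw$ determines $\pi_{j-1}w$, and

$$|w-\pi_jw|\le2^{-j}H(w),\qquad H(w):=2d(1+|w|)^{3/2},\qquad PH^2=K^2.$$

A 1-Lipschitz function $\phi$ on $\mathcal W$ has the 1-Lipschitz extension $w\mapsto\inf_{v\in\mathcal W}(\phi(v)+|w-v|)$ to $\mathbb R^d$. With $J=\lfloor d^{-1}\log_2n\rfloor$, write

$$\phi=\phi(0)+\sum_{j=1}^J\phi_j+(\phi-\phi\circ\pi_J),\qquad\phi_j:=\phi\circ\pi_j-\phi\circ\pi_{j-1}.$$

The function $\phi_j$ is constant on each level set $Q$ of $\pi_j$, and $|\phi_j|\le3\cdot2^{-j}H$. Almost surely no observation falls in a level set with $P(Q)=0$. The Cauchy–Schwarz inequality over the remaining level sets gives

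$$|(P_n-P)\phi_j|\le3K2^{-j}\chi_j,\qquad\chi_j^2:=\sum_Q\frac{(P_n(Q)-P(Q))^2}{P(Q)}.$$

Here $\chi_j$ does not depend on $\phi$, and $E\chi_j^2\le2^{(j+1)d}/n$ because $\operatorname{Var}P_n(Q)\le P(Q)/n$. The term $\phi-\phi\circ\pi_J$ contributes at most $2^{-J}(P_nH+PH)$. Taking the supremum over $\phi$ and then expectations, we obtain

$$E\delta_n\le2K2^{-J}+3K2^{d/2}\,n^{-1/2}\sum_{j=1}^J2^{j(d/2-1)}.$$

The sum equals $J\le\log n$ if $d=2$, and is at most $4n^{1/2-1/d}$ if $d\ge3$. Also $2^{-J}\le2n^{-1/d}\le4\gamma_n$ by (1). Hence $E\delta_n\le(8+12\cdot2^{d/2})K\gamma_n\le C\gamma_n$.

*Inequality (5).* Regard $S:=\delta_n-E\delta_n$ as a function of the sample. Moving one observation from $w$ to $w'$ changes $S$ by at most $|w-w'|/n$. In particular, $S\in L^\beta$.

Take an independent second sample $W_1',\dots,W_n'$. Let $S_i$ be the value of $S$ when only $W_i$ is replaced by $W_i'$, and let $T_i$ be its value when all of $W_1,\dots,W_i$ are replaced. Thus $T_0=S$, while $T_n$ is centered and independent of $S$. Exchanging $W_i$ with $W_i'$ preserves the joint law, swaps $T_{i-1}$ with $T_i$, and swaps $S$ with $S_i$. So for $\psi(x)=x|x|^{\beta-2}$,

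$$E|S|^\beta=\sum_{i=1}^nE\big[(T_{i-1}-T_i)\psi(S)\big]=\frac12\sum_{i=1}^nE\big[(T_{i-1}-T_i)(\psi(S)-\psi(S_i))\big].$$

Since $\beta\ge3$, the derivative $\psi'$ is convex, and therefore

$$|\psi(S)-\psi(S_i)|\le(\beta-1)\,|S-S_i|\,\frac{|S|^{\beta-2}+|S_i|^{\beta-2}}2.$$

Both $T_{i-1}-T_i$ and $S-S_i$ have $L^\beta$ norm at most $2\|W\|_\beta/n$, and $S_i$ has the law of $S$. Hölder's inequality now gives

$$\|S\|_\beta^\beta\le\frac{n(\beta-1)}2\Big(\frac{2\|W\|_\beta}n\Big)^2\|S\|_\beta^{\beta-2}.$$

Consequently $E|S|^\beta\le(2\beta/n)^{\beta/2}E|W|^\beta$, and (5) follows from $E|W|^\beta\le2^{\beta-1}M_\beta$. □

**Proof of Theorem 1.** Consider

$$Z:=R_n(f_*)-R^*+q\max\{\alpha_n,\delta_n\}+\alpha_nh_n.$$

By (3), $Z\ge0$. On the event $\{\delta_n\le\alpha_n\}$, (3) and (2) give

$$R(f_n)\le G_n(f_n)\le G_n(f_*)+\alpha_nh_n=R^*+Z.$$

Since $ER_n(f_*)=R^*$, Markov's inequality for $Z$ yields

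$$\mathbb P(R(f_n)-R^*>\varepsilon)\le\frac{(h_*+q)\alpha_n+qE(\delta_n-\alpha_n)_+}{\varepsilon}+\mathbb P(\delta_n>\alpha_n).\tag{7}$$

In part (b), let $\bar c$ stand for the enlarged constant; (5) remains true. Denote the last term of (6) by $B_n$. We may assume $B_n<1$, as otherwise (6) is trivial. The square bracket in (6) equals $(h_*+q)\alpha_n+q\gamma_n$.

If $0<s\le\alpha_n-E\delta_n$, then $\delta_n-\alpha_n\le S-s$, where $S=\delta_n-E\delta_n$. Both $\mathbf 1_{\{x>1\}}$ and $\beta(x-1)_+$ are at most $|x|^\beta$. Taking $x=S/s$ and using (5), we get

$$\mathbb P(\delta_n>\alpha_n)\le p,\qquad E(\delta_n-\alpha_n)_+\le\frac{sp}\beta,\qquad\text{where }p:=\bar c\Big(\frac\beta{4ns^2}\Big)^{\beta/2}.\tag{8}$$

It therefore suffices to find such an $s$ with $p\le B_n$ and $sp/\beta\le\gamma_n$.

If $\lambda\log n\ge\beta/4$, take $s=n^{-\alpha}$. Then $p=\bar c(\beta/4)^{\beta/2}n^{-\lambda-1}\le B_n/n$, and $sp/\beta\le1/(3n)\le\gamma_n$ by (1).

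Otherwise $B_n\ge\bar c\,e^{-\beta/4}$. In part (b) this contradicts $B_n<1$. In part (a) we may take $s=\sqrt{3\beta}\,\gamma_n$, by (4) and the definition of $c_\beta$. Then (1) gives $p\le\bar c\,2^{-\beta}\le B_n<1$, and $sp/\beta\le\gamma_n$ because $\beta\ge3$.

This proves (6). Its right-hand side tends to zero and $R(f_n)\ge R^*$, so $R(f_n)\to R^*$ in probability. □

**Remark 3.** The choice $s=n^{-\alpha}$ is available for every $n$ and every $c$ as in (b). With the original $\bar c$, (7) and (8) then give

$$\mathbb P(R(f_n)-R^*>\varepsilon)\le\frac{(h_*+q)\alpha_n+qp_n}\varepsilon+p_n,\qquad p_n:=\bar c\,(\beta/4)^{\beta/2}n^{-\lambda-1}.$$

Thus the remainder of order $n^{-\lambda}(\log n)^{\beta/2}$ in (6) improves to order $n^{-\lambda-1}$.

**Example 2.** (*Example 1 continued.*) We show that (6) can fail if $c$ is only required to exceed some constant bounding $E\delta_n/\gamma_n$. In Example 1 we have $\delta_n=|n^{-1}\sum_iX_i|$, so for all $n$,

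$$E\delta_n\le\frac1{8\sqrt n}\le\frac{\sqrt3}8\gamma_n.$$

Choose

$$c=\frac14>\frac{\sqrt3}8,\qquad n=2^{10},\qquad\beta=4n,\qquad\alpha=\frac12-\frac{11}{10\beta},$$

and let $f_n$ be an exact minimizer, with $h_*=0$. Then $\lambda=1/10$, $\lambda\log n<1$ and $\bar c=2^{-\beta/2-1}$. Hence the last term of (6) is at most $4^{-n}$.

Moreover, $\alpha_n<\frac7{128}+\frac1{16}=\frac{15}{128}$. When all the $X_i$ equal $-1/8$, we have

$$G_n(f_\circ)=128a\,\alpha_n<15a<G_n(f_*),$$

so $f_n=f_\circ$. Therefore $\mathbb P(R(f_n)-R^*>a/2)\ge2^{-n}$ for every $a\ge1$. Since $q=1$, the first term of (6) at $\varepsilon=a/2$ tends to zero as $a\to\infty$, and (6) fails for large $a$. So in general either $c_\beta$ must be taken large enough, as in (a), or $\bar c$ must be modified for small moments, as in (b).
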